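# On the Two-Slab Problem and Orthogonal Regression with Few Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove lower bounds for three exact slab-fitting problems on $n$ points in $\mathbb R^d$, for every fixed $d\ge2$, assuming the Strong Exponential Time Hypothesis. Deciding whether two slabs of a given width cover the points requires $n^{d-1+1/d-o(1)}$ time. In particular, the planar two-line center problem requires $n^{3/2-o(1)}$ time. If the slabs must be parallel, the bound rises to $n^{d-o(1)}$, and this exponent is optimal for $d=2,3$. Deciding whether one slab of a given width contains all but $m=\lfloor n^\mu\rfloor$ points, for fixed $0<\mu<1$, requires $(nm^{d-1})^{1-o(1)}$ time, and this exponent is optimal for $d=2$. In the plane, the last two problems have polynomially faster algorithms when slabs are measured vertically.

**Keywords:** two-line center, LMS orthogonal regression, fine-grained complexity, lower bounds

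## 1. INTRODUCTION

A slab that must enclose every data point can be ruined by a few of them. One remedy is to discard $m$ points as outliers, which leads to least median-of-squares (LMS) regression and its quantile variants. Another is to give the remaining points a slab of their own, which leads to the *two-slab problem*: cover the data by two slabs, minimizing the larger width.

Erickson, Har-Peled, and Mount [10] solved the first problem in $O(n^d\log n)$ randomized time, whether slabs are measured by vertical *height* or by Euclidean *width*. For $m\le n/2$, they proved an $\Omega(m^d)$ lower bound for height, conditional on the hardness of affine degeneracy testing, and transferred it to width. They asked how well few-outlier methods scale, and they suggested that insight into LMS should carry over to the two-slab problem. We give lower bounds for both questions.

In the plane, the two-slab problem is known as the *two-line center* problem. Agarwal and Sharir [2] solved it in $O(n^2\log^5n)$ time, and Jaromczyk and Kowaluk [16] improved this to $O(n^2\log^2 n)$. For parallel slabs, Bae [5] gave an $O(n^2)$-time planar algorithm, and Ahn et al. [3] gave algorithms in higher dimensions. Near-linear approximation schemes for two slabs are known in the plane [8], in $\mathbb R^3$ [14], and for polynomially bounded integer points in any fixed dimension [9]. We know of no published $n^{1+\Omega(1)}$ lower bound for the exact two-line center problem.

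Quadratic lower bounds in the plane have traditionally rested on 3SUM [13], which Alman and Vassilevska Williams [4] recently solved in truly subquadratic time. Fischer [12] recovers many of these bounds from a hypothesis about arithmetic progressions, but he treats neither two slabs nor the reductions of [10]. We use the Strong Exponential Time Hypothesis (SETH) [15], in its randomized form.

**Conjecture 1.1 (SETH)** *For every $\varepsilon>0$ there is a $\kappa$ such that no bounded-error algorithm decides satisfiability of $\kappa$-CNF formulas with $\nu$ variables in $O(2^{(1-\varepsilon)\nu})$ time.*

Section 4 derives the following bounds from SETH, for fixed $d\ge 2$ and integer points with $O(\log n)$-bit coordinates. The upper bounds, which follow from known tools, are collected in Section 3. All entries concern decision problems and omit factors of $n^{o(1)}$, or $n^\varepsilon$ in the case of the three-dimensional upper bound.

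| Problem | Width, lower bound | Width, upper bound | Height, upper bound for $d=2$ |
|---|---|---|---|
| Two slabs | $n^{d-1+1/d}$ | $n^2$ for $d=2$ [16] | not treated |
| Two parallel slabs | $n^d$ | $n^d$ for $d=2,3$ | $n$ |
| One slab, $m=\lfloor n^\mu\rfloor$ outliers, $0<\mu<1$ | $nm^{d-1}$ | $nm$ for $d=2$ | $n+m^2$ |

The last lower bound exceeds the $\Omega(m^d)$ bound of [10] by a factor of about $n/m$, though under a different hypothesis. It also shows that, under SETH, their reduction from height to width has no comparably efficient converse that preserves the number of outliers. We do not obtain matching bounds for two arbitrary slabs, or for the other problems outside the listed dimensions.

The reductions use the curvature of the Euclidean norm. After a suitable stretch, a slab of width $w$ and slope $u$ has height nearly $w+K|u|^2$. The reduction in [10] stretches the input until the quadratic term is negligible. We make this term large, and then cancel it at selected slopes using points in convex position. This forces the gap between two slabs to follow a prescribed sawtooth function of the slope, which visits many more candidate solutions than it has teeth.

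Several ingredients are borrowed. Encoding truth assignments by residues goes back to Stockmeyer and Meyer [18], and testing a line against parallel rows of points is the idea behind GeomBase [13, 12]. Reusing bundles of parallel lines at many grid points is familiar from constructions of long monotone paths [6]. Lee and Wu [17] used points on a circle in their $\Omega(n\log n)$ bound for width. The use of two vertically shifted copies of a point set comes from [10].

## 2. NOTATION AND TERMINOLOGY

Let $[N]=\{0,\dots,N-1\}$. We write a point of $\mathbb R^d$ as $p=(x,y)$, where $x\in\mathbb R^{d-1}$ is horizontal and $y$ is vertical. The horizontal unit vectors are $e_1,\dots,e_{d-1}$, and $e_0=0$. The Euclidean norm is $|\cdot|$.

The *intercept* of $p$ at slope $u\in\mathbb R^{d-1}$ is
$$\ell_p(u)=y-u\cdot x .$$
Every affine function of $u$ equals $\ell_p$ for exactly one $p$, so we often specify a point by its intercept function. A nonvertical slab of slope $u$ is a set $\{p: z^-\le \ell_p(u)\le z^+\}$. Its height is $z^+-z^-$, and its width is $(z^+-z^-)/\sqrt{1+|u|^2}$. Vertical slabs are allowed in the width problems.

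Hidden constants may depend on $d$, $\mu$, and the clause size $\kappa$.

## 3. EXACT ALGORITHMS

### 3.1 Minimum Height

**Theorem 3.1** *Given $n$ points in the plane and $t\ge0$, we can decide*

*(a) in $O(n\log n)$ time whether two parallel slabs of height $t$ cover them;*

*(b) in $O((n+m^2)\log n)$ expected time whether one slab of height $t$ misses at most $m$ of them.*

PROOF: (a) A cover of slope $u$ exists exactly when every $p$ satisfies $\ell_p(u)-\min_r\ell_r(u)\le t$ or $\max_r\ell_r(u)-\ell_p(u)\le t$. Both left sides are convex in $u$. Each inequality therefore defines an interval, which we find by binary search on an envelope. Sorting the endpoints tells us whether the $n$ unions of two intervals have a common point.

(b) We seek $(u,z)$ violating at most $m$ of the $2n$ inequalities $z\le\ell_p(u)\le z+t$. Chan [7] solves planar linear programming with $m$ violations in the stated time. □

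### 3.2 Minimum Width

**Theorem 3.2** *Given $n$ points and $w\ge0$, we can decide*

*(a) whether two parallel slabs of width $w$ cover them, in $O(n^2)$ time in $\mathbb R^2$ and in $O(n^{3+\varepsilon})$ time in $\mathbb R^3$, for any $\varepsilon>0$;*

*(b) whether one slab of width $w$ misses at most $m$ of them, in $O(n\log n+nm)$ time in $\mathbb R^2$.*

PROOF: By trying each coordinate as the vertical one, we may ignore vertical slabs.

(a) The planar bound is Bae's [5]. In $\mathbb R^3$, let $t(u)=w\sqrt{1+|u|^2}$, and guess a point $p$ on the lower boundary of the first slab. For each point $r$, restrict $\ell_r$ and $\ell_r-t$ to the slopes at which $\ell_r\notin[\ell_p,\ell_p+t]$. A second slab exists exactly when the region above all functions $\ell_r-t$ and below all functions $\ell_r$ is nonempty. The region between two envelopes of $n$ partially defined bivariate functions of constant algebraic complexity can be computed in $O(n^{2+\varepsilon})$ time [1].

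(b) The top $m+1$ and bottom $m+1$ levels of the lines $\ell_p$ have total complexity $O(n+nm)$ and can be computed in $O(n\log n+nm)$ time [11]. For each $i\le m$, merge level $i$ from the top with level $m-i$ from the bottom, and minimize the width on each resulting interval in constant time. □

## 4. HARDNESS RESULTS

Each reduction starts from a $\kappa$-CNF formula $\Phi$ with a sufficiently large number $\nu$ of variables. In $n\,2^{o(\nu)}$ time, it produces a multiset of $n=2^{\Theta(\nu)}$ points and a threshold $w$, all given by rationals with $O(\log n)$ bits. The following observation converts these to integer instances.

**Lemma 4.1** *For each of our three width problems, such an instance can be converted in near-linear time into an equivalent instance with $n$ distinct integer points and $O(\log n)$-bit coordinates.*

PROOF: Fix the assignment of points to slabs. The least width of one slab, or the least common width of two parallel slabs, is the reciprocal of
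$$\sup\{|v|:\ v\cdot(p-r)\le1\text{ whenever $p$ and $r$ share a slab}\}.$$
The supremum is infinite or attained at a vertex. By Cramer's rule, the squared optimum of each problem is thus a rational with $O(\log n)$ bits. Hence an optimum larger than $w$ is at least $w+\zeta$, for a known $\zeta=n^{-O(1)}$. Move the points by less than $\zeta/8$ to distinct points of a fine grid, use the threshold $w+\zeta/2$, and rescale. □

### 4.1 Encoding a Formula

For $\xi=(\xi_0,\dots,\xi_{d-1})$, let $h_\xi(x)=\xi_0+\sum_{k\ge1}\xi_kx_k$. We construct a point set whose unit-height gaps, within a certain range, encode satisfying assignments.

Partition the variables into *coarse* groups $V_0,\dots,V_{d-1}$ and *fine* groups $W_0,\dots,W_{d-1}$, some possibly empty. Let $b=\lceil2\log_2\nu\rceil$. Cut each group into as few blocks of at most $b$ variables as possible, and give each block its own prime in $(2^b,2^{b+1})$. There are enough primes by Chebyshev's estimate.

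Let $M$ be the largest product of the primes of a coarse group, and define $F$ in the same way for the fine groups. Empty products equal $1$. Then
$$M=2^{\max_k|V_k|+o(\nu)},\qquad F=2^{\max_k|W_k|+o(\nu)}.$$
We also fix
$$A=2^{(b+1)\kappa}=\nu^{O(1)},\qquad \eta=\frac1{8dA},\qquad \gamma=\frac{1-\eta}2 .$$

**Lemma 4.2** *For any integer $L>4dAF$, we can construct a set $S$ of at most $MF\nu^{O(1)}$ points with the following properties.*

*(a) If $\Phi$ is satisfiable, there are $c\in[M]^d$ and $f\in[F]^d$ such that $|y-h_{Lc+f}(x)|\ge1/2$ for all $(x,y)\in S$. If $W_0$ is empty, we can take $f_0=0$.*

*(b) Let $c\in[M]^d$ and $\alpha,\beta\in[-2F,2F]^d$, with $\beta_0-\alpha_0\ge2\gamma$. If no $(x,y)\in S$ satisfies $h_{Lc+\alpha}(x)<y<h_{Lc+\beta}(x)$, then $\Phi$ is satisfiable.*

PROOF: A pair $c,f\in\mathbb Z^d$ encodes an assignment as follows. A block of $V_k$ with prime $\pi$ takes its values from the low-order bits of $h_c(e_k)\bmod\pi$. A block of $W_k$ uses $h_f(e_k)\bmod \pi$. By the Chinese remainder theorem, every assignment is encoded by some $c\in[M]^d$ and $f\in[F]^d$: choose coordinate $0$ first, and then the others. If $W_0$ is empty, we may choose $f_0=0$.

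A clause $C$ meets at most $\kappa$ blocks. Choose $x_C\in[A]^{d-1}$ so that $x_C\equiv e_k\pmod\pi$ whenever $C$ meets a block of $V_k$ or $W_k$ with prime $\pi$. The truth value of $C$ can then be read from the residues of the pair $(s,t)=(h_c(x_C),h_f(x_C))$. Call an integer pair *bad* for $C$ if this reading makes $C$ false.

For all integers $s,t$ with $|s|\le dA(M-1)$ and $|t|\le2dAF$, put the following points in $S$:

- $(x,\ Ls+t+\frac12)$ for each $x\in\{0,\pm e_1,\dots,\pm e_{d-1}\}$;
- $(x_C,\ Ls+t)$ for each clause $C$ for which $(s,t)$ is bad.

There are $\nu^{O(1)}$ distinct clauses, so the size bound holds.

(a) Let $(c,f)$ encode a satisfying assignment. The function $h_{Lc+f}$ is integral at integer points, so points of the first kind are at vertical distance at least $1/2$ from its graph. Since $L>4dAF$, the equation $Ls+t=h_{Lc+f}(x_C)$ forces $(s,t)=(h_c(x_C),h_f(x_C))$, and this pair is not bad. Thus points of the second kind are at vertical distance at least $1$.

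(b) Let $g=h_\beta-h_\alpha$. For $x\in\{0,\pm e_k\}$, no half-integer lies strictly above $h_\alpha(x)$ and strictly below $h_\beta(x)$, so $g(x)\le1$. Since $g(0)\ge1-\eta$, we get $|\beta_k-\alpha_k|\le\eta$ for $k\ge1$.

At each of $e_0,\dots,e_{d-1}$, the interval between $h_\alpha$ and $h_\beta$ therefore has length at least $1-2\eta$, and its midpoint is within $\eta$ of an integer. Hence some $f\in\mathbb Z^d\cap[-2F,2F]^d$ is within $2\eta$ of $(\alpha+\beta)/2$ in every coordinate.

For every clause $C$, the value $h_f(x_C)$ is within $2dA\eta=1/4$ of $h_{(\alpha+\beta)/2}(x_C)$, while $g(x_C)\ge1-dA\eta=7/8$. Thus $h_\alpha(x_C)<h_f(x_C)<h_\beta(x_C)$. The point $(x_C,h_{Lc+f}(x_C))$ is therefore absent from $S$, so the assignment encoded by $(c,f)$ satisfies $C$. □

**Tilting.** We will need slopes that depend slightly on $\xi_0$. Given $0<\tau\le\eta/2$ and $\sigma_1,\dots,\sigma_{d-1}>0$, associate with $\xi$ the intercept and slope
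$$z=\xi_0,\qquad u_1=\sigma_1(\xi_1+\tau\xi_0),\qquad u_k=\sigma_k\xi_k\quad(k\ge2).\tag{1}$$
Let $S'$ be obtained by replacing each $(x,y)\in S$ with
$$p=\frac{(x_1/\sigma_1,\dots,x_{d-1}/\sigma_{d-1},\,y)}{1-\tau x_1}.$$
Substitution gives
$$\ell_p(u)-z=\frac{y-h_\xi(x)}{1-\tau x_1}.\tag{2}$$
Since $-1\le x_1<A$, the denominator lies in $[1/2,1+\tau]$. Tilting thus preserves the relations "above" and "below", and a vertical distance of at least $1/2$ remains at least $1/2-\eta/4$.

### 4.2 Exploiting the Difference Between Height and Width

Fix $K,U\ge1$ and an integer $\Lambda\ge16d^2U$. The last step of each reduction multiplies all horizontal coordinates by $\Lambda$, and the threshold is $w=2K\Lambda^2$. We work in the coordinates before this stretch, and call a slab *thin* if its stretched width is at most $w$.

A nonvertical slab of slope $u$ is thin exactly when its height is at most $H(u)=w\sqrt{1+|u|^2/\Lambda^2}$. We have
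$$w+K|u|^2-\frac{K|u|^4}{4\Lambda^2}\ \le\ H(u)\ \le\ w+K|u|^2 .\tag{3}$$
We always take $\Lambda$ large enough that the error term is at most $\eta/8$ for $\|u\|_\infty\le U$. Let $X=w/(8dU)$.

**Lemma 4.3** *Suppose a thin slab contains, for each $k\ge1$, two points that differ horizontally by $Xe_k$ or $2Xe_k$ and vertically by at most $3w/2$. Then the slab is nonvertical, and its slope satisfies $\|u\|_\infty\le40dU$.*

PROOF: A vertical slab containing these pairs has stretched width at least $\Lambda X/d>w$. For a nonvertical thin slab,
$$|u_k|X\le H(u)+3w/2\le 5w/2+wd\|u\|_\infty/\Lambda$$
for each $k$. Hence $\|u\|_\infty\le20dU+\|u\|_\infty/2$. □

Next we select the permitted slopes. For each $k\ge1$, choose an integer $N_k\ge1$ and a length $0<\delta_k\le1/8$, and set $U=\max_kN_k$. The *windows* of coordinate $k$ are the intervals $[i,i+\delta_k]$ with $i\in[N_k]$. A *patch* is a product of windows, one per coordinate. For a slope $u$, let $\bar u$ result from moving each coordinate to the nearest point of a window, and let $\Delta(u)=\|u-\bar u\|_\infty$.

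The *breakpoints* of coordinate $k$ are its window endpoints together with $\pm(40dU+1)$. Between consecutive breakpoints $l<r$, put $q_k(t)=(t-l)(r-t)$. Let $q(u)=\sum_kq_k(u_k)$. Gaps between windows have length at least $7/8$, so
$$q(u)\le\frac d4\max_k\delta_k^2\ \text{ on patches},\qquad q(u)\ge\frac{\Delta(u)}3\ \text{ for }\|u\|_\infty\le40dU.\tag{4}$$

On $[l,r]$ we have $t^2+q_k(t)=(l+r)t-lr$. Any three consecutive breakpoints span at least $1$, so the derivative of this function increases by at least $1$ at each interior breakpoint. Consequently, $|u|^2+q(u)$ is convex and piecewise affine, with $O(\prod_kN_k)$ pieces.

**Lemma 4.4** *Let $Z(u)$ be a function on the patches that depends only on $u_1$, is affine on each window, and is $(K/6)$-Lipschitz in $u_1$. Suppose $2dK\delta_k^2\le\eta$ for all $k$. Given a finite set $Q$, we can choose $\Lambda$ and add $O(\prod_kN_k)$ points to $Q$, obtaining a set $P$ with the following properties.*

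*(a) If some $u$ in a patch satisfies $|\ell_p(u)-Z(u)|\ge1/2-\eta/4$ for all $p\in Q$, then two parallel thin slabs cover $P$.*

*(b) If two thin slabs cover $P$, they are nonvertical, and their slopes can be named $u,u'$ so that every $p\in Q$ satisfies*
$$\ell_p(u)\le Z(\bar u)-\gamma-\tfrac K6\Delta(u)\quad\text{or}\quad \ell_p(u')\ge Z(\bar u')+\gamma+\tfrac K6\Delta(u').\tag{5}$$

PROOF: Extend $Z$ linearly between windows and by constants beyond the extreme windows. Its derivative changes by at most $K/3$ at a breakpoint. Hence both functions
$$G^\pm(u)=K\bigl(|u|^2+q(u)\bigr)\pm Z(u)$$
are convex, and each is the maximum of its affine pieces. Add three kinds of points:

- a *ceiling* point with intercept function $w+\gamma+g$, for each piece $g$ of $G^+$;
- a *floor* point with intercept function $-w-\gamma-g$, for each piece $g$ of $G^-$;
- the *anchors* $\{-X,0,X\}^{d-1}\times\{-3w/4,\,3w/4\}$.

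On the box $\|u\|_\infty\le40dU$, let $Y$ be a common upper bound for $K|u|^2$, $|Z|+1$, all $|g|+1$, and all $|\ell_p|$ with $p\in Q$. This bound does not depend on $\Lambda$, so we can choose $\Lambda$ with $w\ge16Y$. A value polynomial in $K,U,Y,1/\eta$ meets all our requirements.

(a) Take the slab of slope $u$ with intercept range
$$[\,-w-\gamma-G^-(u),\ \ Z(u)-1/2+\eta/4\,].$$
Its height is $w+K|u|^2+Kq(u)-\eta/4$. By (4), $Kq(u)\le\eta/8$, so the slab is thin by (3). It contains every floor point and every $p\in Q$ with $\ell_p(u)<Z(u)$. It also contains the lower anchors, whose intercepts lie in $[-7w/8,-5w/8]$. Symmetrically, the range $[Z(u)+1/2-\eta/4,\ w+\gamma+G^+(u)]$ gives a thin slab containing all remaining points.

(b) One slab contains more than a third of the upper anchors. For each $k$, it thus contains two anchors on a line parallel to $e_k$. By Lemma 4.3 its slope lies in the box, so its height is at most $w+Y<3w/2$. It therefore misses an anchor from every vertical pair. The other slab contains the missed anchors, so the same conclusions hold for it.

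At any slope in the box, the intercepts of a floor point and a ceiling point differ by at least $2w-2Y>3w/2$. Hence one slab contains all floor points and the other contains all ceiling points. Call their slopes $u$ and $u'$, respectively. The upper boundary of the first slab has intercept at most
$$-w-\gamma-G^-(u)+H(u)\ \le\ Z(u)-\gamma-Kq(u)\ \le\ Z(\bar u)-\gamma-\tfrac K6\Delta(u),$$
by (3), (4), and the Lipschitz bound. The lower boundary of the second slab is bounded symmetrically. Every $p\in Q$ lies in one of the slabs, which gives (5). □

### 4.3 Two Parallel Slabs

**Theorem 4.5** *Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. No algorithm decides in $O(n^{d-\varepsilon})$ time whether two parallel slabs of a given width cover $n$ given points of $\mathbb Z^d$ with $O(\log n)$-bit coordinates.*

PROOF: Divide the variables evenly among the fine groups, so that $M=1$ and $F=2^{\nu/d+o(\nu)}$. The value of $L$ is then irrelevant. Tilt $S$ using
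$$\tau=\frac{\eta}{12dF^2},\qquad \sigma_1=1,\qquad\sigma_k=\tau\quad(k\ge2).$$
Take $N_1=F$, $N_k=1$ for $k\ge2$, all $\delta_k=\tau F$, and $K=6/\tau$. On window $i$ of the first coordinate, let $Z(u)=(u_1-i)/\tau$.

This function takes values in $[0,F]$ and is $(1/\tau)$-Lipschitz, and $2dK\delta_k^2=\eta$. Lemma 4.4, applied to $Q=S'$, gives a set $P$ of $n=2^{\nu/d+o(\nu)}$ points.

Suppose $\Phi$ is satisfiable, and take $f$ from Lemma 4.2(a). By (1), its slope $u$ lies in a patch, and $Z(u)=f_0=z$. By (2) and Lemma 4.4(a), two parallel thin slabs cover $P$.

Conversely, a parallel cover gives (5) with $u=u'$. Put $z=Z(\bar u)$. Tilting fixes the points with $x=0$, so $S'$ contains a point $(0,y)$ with $|y-z|\le1/2$. For this point, (5) yields $\gamma+K\Delta(u)/6\le1/2$, so $\Delta(u)\le\tau$.

Let $\alpha$ and $\beta$ correspond under (1) to $(z-\gamma,u)$ and $(z+\gamma,u)$. Their coordinates lie in $[-1,F+1]$. By (2) and (5), no point of $S$ is strictly above $h_\alpha$ and strictly below $h_\beta$. Lemma 4.2(b) shows that $\Phi$ is satisfiable.

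We may assume $\varepsilon<1$. An $O(n^{d-\varepsilon})$-time algorithm would then decide $\Phi$ in $2^{(1-\varepsilon/d)\nu+o(\nu)}$ time for every $\kappa$, contradicting SETH. □

### 4.4 Two Arbitrary Slabs

The preceding construction fails if the slopes may differ, because the lower slab can use a peak of $Z$ while the upper slab uses a valley. We therefore make $Z$ constant on each patch and force both slabs into the same patch. This costs one fine coordinate. In exchange, there are $M^d$ patches, and they all share the same $MF\nu^{O(1)}$ test points.

**Theorem 4.6** *Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. No algorithm decides in $O(n^{d-1+1/d-\varepsilon})$ time whether two slabs of a given width cover $n$ given points of $\mathbb Z^d$ with $O(\log n)$-bit coordinates.*

PROOF: Let $\lambda=\nu/(d^2-d+1)$. Up to rounding, put $\lambda$ variables in each coarse group, none in $W_0$, and $(d-1)\lambda$ in each other fine group. This uses $(d+(d-1)^2)\lambda=\nu$ variables, and gives $M=2^{\lambda+o(\nu)}$ and $F=2^{(d-1)\lambda+o(\nu)}$. Set
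$$L=96dM^3F^2/\eta,\qquad R=LM,\qquad K=48R.$$

Tilt $S$ using $\tau=1/M$, $\sigma_1=M/L$, and $\sigma_k=1/L$ for $k\ge2$. For large $\nu$ we have $\tau\le\eta/2$. A vector $\xi=Lc+f$ with $f_0=0$ now corresponds to
$$z=Lc_0,\qquad u_1=Mc_1+c_0+\frac{Mf_1}L,\qquad u_k=c_k+\frac{f_k}L\quad(k\ge2).\tag{6}$$

Take $N_1=M^2$ and $\delta_1=MF/L$. For $k\ge2$, take $N_k=M$ and $\delta_k=F/L$. By (6), the patches correspond bijectively to the vectors $c\in[M]^d$. On window $i$ of the first coordinate, let $Z=L\,(i\bmod M)$. Thus $Z=Lc_0$ on patch $c$, and $0\le Z\le R-1$. The function $Z$ is $2R$-Lipschitz, and $2dK\delta_k^2\le\eta$ for all $k$.

Let $Q$ consist of $S'$ and the following *guards*:

- the points $(0,-1)$ and $(0,R)$;
- for each $k\ge1$ and each half-integer $t\in(0,N_k)$, the two points with intercept functions $\pm8R(t-u_k)$.

Lemma 4.4 produces a set $P$ of size
$$n=O(M^d)+MF\nu^{O(1)}=2^{d\lambda+o(\nu)}.$$

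Suppose $\Phi$ is satisfiable. Take $c,f$ from Lemma 4.2(a), with $f_0=0$. The slope $u$ in (6) lies in a patch, and $Z(u)=z$. By (2), the points of $S'$ satisfy the condition of Lemma 4.4(a). So do the guards, since $0\le z\le R-1$ and $|8R(t-u_k)|\ge3R$. Hence two thin slabs cover $P$.

Conversely, suppose two thin slabs cover $P$, and take $u,u'$ as in (5). We proceed in three steps.

*Both slopes are near patches.* The guard $(0,-1)$ cannot satisfy the second alternative of (5). It therefore satisfies the first, which gives $K\Delta(u)/6\le R$, or $\Delta(u)\le1/8$. Likewise, the guard $(0,R)$ gives $\Delta(u')\le1/8$.

*The patches coincide.* Suppose $\bar u_k$ and $\bar u'_k$ lie in windows $i<i'$. Then $u_k\le i+1/4$ and $u'_k\ge i+7/8$. The guard $8R(t-u_k)$ with $t=i+1/2$ has intercept at least $2R$ at slope $u$, and negative intercept at slope $u'$. This contradicts (5). If $i>i'$, the guard $-8R(t-u_k)$ with $t=i'+1/2$ gives the same contradiction. So $\bar u$ and $\bar u'$ lie in one patch $c$.

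*The gap encodes a satisfying assignment.* The set $S'$ contains the points $(0,Lc_0-\frac12)$ and $(0,Lc_0+\frac12)$. Applying (5) to them gives
$$\Delta(u),\ \Delta(u')\le3\eta/K\le1/L.$$
Let $Lc+\alpha$ and $Lc+\beta$ correspond under (1) to $(Lc_0-\gamma,u)$ and $(Lc_0+\gamma,u')$. Then
$$\alpha_0=-\gamma,\qquad \alpha_1=\frac LM(u_1-Mc_1-c_0)+\frac\gamma M,\qquad\alpha_k=L(u_k-c_k)\quad(k\ge2).$$
The same formulas give $\beta$, with $u'$ in place of $u$ and $-\gamma$ in place of $\gamma$. All these coordinates lie in $[-1,F+1]$, and $\beta_0-\alpha_0=2\gamma$. By (2) and (5), Lemma 4.2(b) applies, so $\Phi$ is satisfiable.

Finally, $n^{d-1+1/d}=2^{\nu+o(\nu)}$. Any fixed improvement in the exponent would therefore contradict SETH. □

**Corollary 4.7** *Under SETH, the planar two-line center problem has no $O(n^{3/2-\varepsilon})$-time algorithm for any $\varepsilon>0$.*

### 4.5 One Slab with Outliers

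For orthogonal regression, we place an independent instance at each patch. A slab whose slope lies in one patch can contain all the other instances entirely, so the same allowance of $m$ outliers serves every instance.

**Theorem 4.8** *Assume SETH, and fix $d\ge2$, $0<\mu<1$, and $\varepsilon>0$. Let $m=\lfloor n^\mu\rfloor$. No algorithm decides in $O((nm^{d-1})^{1-\varepsilon})$ time whether a slab of a given width misses at most $m$ of $n$ given points of $\mathbb Z^d$ with $O(\log n)$-bit coordinates.*

PROOF: Let $\lambda=\nu/(1+(d-1)\mu)$. Fix the first $\lfloor(1-\mu)\lambda\rfloor$ variables in all possible ways, obtaining formulas $\Phi_i$ for $i\in[N]$, where $N\le2^{(1-\mu)\lambda}$. Each has $d\mu\lambda+O(1)$ variables, which we divide evenly among the fine groups.

Lemma 4.2 gives sets $S_i$ of size at most $2^{\mu\lambda+o(\nu)}$, with common parameters $A,\eta,F$ and $M=1$. Their points satisfy $|x|\le dA$ and $|y|\le3dAF$. Choose $n=2^{\lambda+o(\nu)}$ so that $m\ge\max_i|S_i|$ and $n/(mN)$ exceeds a sufficiently large constant. Repeat points so that every $S_i$ has exactly $m$ elements.

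Set
$$\tau=\frac{\eta}{128d^2AF^2},\qquad K=\frac{16dA}\tau,\qquad \gamma'=\frac12-\frac\eta4 .$$
Define patches by $N_1=N$, $N_k=1$ for $k\ge2$, and all $\delta_k=\tau F$. For $p\in S_i$, write
$$\ell_{i,p}(u)=\ell_p\bigl((u-ie_1)/\tau\bigr),\qquad\rho_i(u)=\tfrac K2|u-ie_1|^2 .$$
Create an *upper* and a *lower* copy of $p$, with intercept functions
$$\ell_{i,p}(u)\pm\bigl(\tfrac w2+\gamma'+\tfrac K2|u|^2-\rho_i(u)\bigr).$$
These functions are affine, because the quadratic terms cancel.

Next add the following *heavy* points, each with multiplicity $m+1$:

- the origin and the points $(Xe_k,0)$;
- for each affine piece $g$ of $\frac K2(|u|^2+q(u))$, the points with intercept functions $w/2+g-1$ and $-w/2-g+F$.

We have used $O(mN)$ points. Add copies of the origin to reach exactly $n$. As in Lemma 4.4, choose $\Lambda$ so that, for $\|u\|_\infty\le U$, the number $w/16$ exceeds both $K|u|^2+F+1$ and the deviation of each of the intercept functions above from its term $\pm w/2$. We claim that a thin slab misses at most $m$ points exactly when some $\Phi_i$ is satisfiable.

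Suppose $\Phi_i$ is satisfiable, and take $f$ from Lemma 4.2(a). Consider the slab with slope $u=ie_1+\tau(f_1,\dots,f_{d-1})$, central intercept $z=f_0$, and height $w+K|u|^2-\eta/8$. It is thin by (3). It contains the heavy points, because $0\le z\le F-1$, $Kq(u)/2\le\eta$, and $|u_k|X\le w/8$.

For $p\in S_j$, this slab contains the upper copy if
$$\ell_{j,p}(u)-z\le\rho_j(u)-\gamma'-\eta/16,$$
and it contains the lower copy if $z-\ell_{j,p}(u)$ satisfies the same bound. When $j=i$, one of these conditions holds, since $|\ell_{i,p}(u)-z|\ge1/2$. When $j\ne i$, put $D=|u-je_1|\ge1/2$. Then
$$\rho_j(u)-|\ell_{j,p}(u)|\ \ge\ \frac{4dAD}\tau-\Bigl(3dAF+\frac{dAD}\tau\Bigr)\ \ge\ F+1,$$
so both conditions hold. The slab thus misses at most $m$ points.

Conversely, a thin slab missing at most $m$ points contains every heavy point. Lemma 4.3 bounds its slope $u$. Enlarge the slab to height $w+K|u|^2$, and let $z$ be its central intercept. The heavy points give
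$$\tfrac K2q(u)-1\le z\le F-\tfrac K2q(u).$$
Thus $z\in[-1,F]$, and (4) gives $\Delta(u)\le3(F+1)/K\le\tau F$. For some $i$, the vector $v=(u-ie_1)/\tau$ therefore lies in $[-F,2F]^{d-1}$, and
$$\rho_i(u)\le 2dK\tau^2F^2=\eta/4 .$$

Since $\gamma'-\rho_i(u)\ge\gamma$, the slab misses the upper copy of $p\in S_i$ whenever $\ell_p(v)>z-\gamma$. It misses the lower copy whenever $\ell_p(v)<z+\gamma$. Each of the $m$ elements of $S_i$ thus contributes at least one outlier, so none can contribute two. Hence no $p\in S_i$ has $|\ell_p(v)-z|<\gamma$. Lemma 4.2(b), with $\alpha=(z-\gamma,v)$ and $\beta=(z+\gamma,v)$, shows that $\Phi_i$ is satisfiable.

Since $nm^{d-1}=2^{\nu+o(\nu)}$, the theorem follows. □

## References

[1] P. K. Agarwal, O. Schwarzkopf, and M. Sharir. The overlay of lower envelopes and its applications. *Discrete Comput. Geom.* 15:1–13, 1996.

[2] P. K. Agarwal and M. Sharir. Planar geometric location problems. *Algorithmica* 11:185–195, 1994.

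[3] T. Ahn, C. Chung, H.-K. Ahn, S. W. Bae, O. Cheong, and S. D. Yoon. Minimum-width double-slabs and widest empty slabs in high dimensions. *Proc. LATIN*, 2024.

[4] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[5] S. W. Bae. Minimum-width double-strip and parallelogram annulus. *Theoret. Comput. Sci.* 833:133–146, 2020.

[6] J. Balogh, O. Regev, C. Smyth, W. Steiger, and M. Szegedy. Long monotone paths in line arrangements. *Discrete Comput. Geom.* 32:167–176, 2004.

[7] T. M. Chan. Low-dimensional linear programming with violations. *SIAM J. Comput.* 34:879–893, 2005.

[8] C. Chung, A. Maheshwari, and M. Smid. Linear-time $(1+\varepsilon)$-approximation algorithms for two-line-center problems. *Proc. SoCG*, 2026. arXiv:2601.03516.

[9] M. Edwards and K. Varadarajan. No coreset, no cry: II. *Proc. FSTTCS*, 2005.

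[10] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. *Proc. SoCG*, 273–279, 2004. Also *Discrete Comput. Geom.* 36:593–607, 2006.

[11] H. Everett, J.-M. Robert, and M. van Kreveld. An optimal algorithm for the $(\le k)$-levels, with applications to separation and transversal problems. *Internat. J. Comput. Geom. Appl.* 6:247–261, 1996.

[12] N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.

[13] A. Gajentaan and M. H. Overmars. On a class of $O(n^2)$ problems in computational geometry. *Comput. Geom. Theory Appl.* 5:165–185, 1995.

[14] S. Har-Peled. No coreset, no cry. *Proc. FSTTCS*, 2004.

[15] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62:367–375, 2001.

[16] J. W. Jaromczyk and M. Kowaluk. The two-line center problem from a polar view: a new algorithm and data structure. *Proc. WADS*, 1995.

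[17] D. T. Lee and Y. F. Wu. Geometric complexity of some location problems. *Algorithmica* 1:193–211, 1986.

[18] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *Proc. STOC*, 1–9, 1973.
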